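# Stable spin spherical harmonic transforms from a minimal set of torus Fourier coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spin $s$ function on the sphere with band-limit $L$ has $N=(L+1)^2-s^2$ harmonic coefficients, while its extension to the torus has about $2L^2$ Fourier coefficients up to symmetry. McEwen's forward transform reads exactly $N$ of these and is unstable; the stable transforms that replaced it read them all. We ask which $N$ should be read. For every integer spin $|s|\le L$ we give an explicit selection that amplifies errors in the Euclidean norm by $O(\sqrt L)$, which is optimal for each fixed spin. For $|s|\le L/2$ it amplifies white noise by a bounded factor, which is optimal in order even if all Fourier coefficients are read. For fixed spin we also show that the original selection amplifies errors by $(1+\sqrt2)^L$, up to powers of $L$, and that subexponential amplification forces a unique limiting density of selected coefficients at orders $|m|\sim\alpha L$, $0<\alpha<1$. Stability here means conditioning with respect to the Fourier data.

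**Keywords:** *spin spherical harmonics; Wigner functions; row selection; constrained equilibrium measure*

## 1. Introduction

Fields on the sphere, such as the temperature and polarisation of the cosmic microwave background, are usually analysed through their spin spherical harmonic coefficients. A common route to these coefficients extends the field to the torus, takes a fast Fourier transform, and converts the Fourier coefficients to harmonic ones. The conversion is an overdetermined linear system. We first review how it has been solved, and then what is known about discarding redundant equations.

McEwen [1] solved a square, triangular subsystem. The resulting transform is exact, but was found numerically to be unstable above $L\simeq32$. Huffenberger & Wandelt [2] and McEwen & Wiaux [3] removed the instability by replacing the subsystem with a quadrature, and Slevinsky [4] gave a fast, backward stable conversion for scalar functions. Hielscher & Wünsche [5] study the corresponding rectangular map on the rotation group. These methods use the whole Fourier array, so they do not decide whether the redundancy is needed. Minimal sets of *point samples* [6, 7] are a separate problem, which we do not address.

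General row selection gives a partial answer. A $p\times n$ matrix with orthonormal columns has an $n\times n$ submatrix whose inverse has spectral norm at most $\sqrt{1+n(p-n)}$ and Frobenius norm at most $\sqrt{n(p-n+1)}$; a submatrix of maximal volume will do [8] (see [9] for recent algorithms). In our setting this guarantees worst-case amplification $O(L)$ and white-noise amplification $O(\sqrt L)$. Goreinov *et al.* [8] conjectured that spectral norm $\sqrt p$ is always attainable for real matrices. This has been proved for two columns [10] but, to our knowledge, is open in general.

Here we construct an explicit selection with worst-case amplification $O(\sqrt L)$ for all integer spins, and white-noise amplification $O(1)$ for $|s|\le L/2$ (Theorem 1). Both improve the general guarantees by a factor $\sqrt L$, and for fixed spin both are optimal in order (Theorem 2). For fixed spin we further show that the limiting density of a stable selection is forced (Theorem 3), and we find the exact exponential rate of the instability observed in [1] (Theorem 4).

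The pole conditions [11] turn the question into an interpolation problem on the *omitted* frequencies, for functions $p(k)+(-1)^kq(k)$ with polynomials $p,q$. If the omitted frequencies alternate in parity, the two terms are exactly orthogonal for a suitable weight, whatever the spin. It then remains to place alternating integers whose logarithmic potential is controlled to within a bounded error.

Several ingredients are borrowed. The density we use is Rakhmanov's constrained equilibrium density for an equispaced grid [12]; see also [13–15]. The mock-Chebyshev points [16] are a related subset of such a grid, for degrees up to about the square root of its size. Discretising a measure at the centroids of its quantile cells follows Totik [17], and our rounding is the error feedback of sigma–delta quantisation. The weight is that of persymmetric Jacobi matrices [18].

Sec. 2 collects the background, Sec. 3 derives the selection and its transform, and Sec. 4 analyses stability. We conclude in Sec. 5.

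## 2. Mathematical background

Throughout, $L\ge1$ and $s$ are integers with $|s|\le L$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute unless a dependence is indicated. Conventions follow [1], and the standard facts on Wigner functions may be found in [19].

### 2.1 Spin functions on the torus

A spin $s$ function with band-limit $L$ has an expansion $\sum_{|m|,|k|\le L}{}_sF_{mk}\,e^{i(m\varphi+k\theta)}$. Fix $m$ and put
$$M=\max(|m|,|s|),\qquad n=L-M+1,\qquad G=\{-L,\dots,L\}.$$
Up to a unimodular constant, the Fourier coefficients $F=(F_k)_{k\in G}$ and harmonic coefficients $f=(f_\ell)_{\ell=M}^L$ of order $m$ satisfy $F=\mathbf D_mf$, where [1]
$$(\mathbf D_m)_{k\ell}=\sqrt{\frac{2\ell+1}{4\pi}}\;d^\ell_{km}(\pi/2)\,d^\ell_{k,-s}(\pi/2).\tag{1}$$
Entries with $|k|>\ell$ are zero. The matrix is real, so we take $f$ and $F$ real. Changing the sign of $m$ only changes signs of rows and columns. We therefore assume $ms\ge0$ and put
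$$a=|m+s|\ \ge\ b=|m-s|,\qquad a+b=2M.$$
Then $F_{-k}=(-1)^aF_k$. Since each matrix $d^\ell(\pi/2)$ is orthogonal,
$$\sum_{|m|\le L}\|\mathbf D_m\|_{\rm F}^2=\frac N{4\pi}.\tag{2}$$

A *selection* consists of an $n$-element set $K_m\subset\{0,\dots,L\}$ for each $m$, making $N$ coefficients in all. Write $\mathbf D_m[K]$ for the submatrix with rows in $K$, and define
$$E_{\max}=\max_m\|\mathbf D_m[K_m]^{-1}\|_2,\qquad E_{\rm rms}^2=\frac1N\sum_m\|\mathbf D_m[K_m]^{-1}\|_{\rm F}^2 .$$
Both are infinite if a block is singular. They measure the amplification of worst-case errors and of white noise respectively. The back substitution of [1] uses the *triangular selection* $K_m=\{M,\dots,L\}$.

Let $g(\theta)=\sum_kF_ke^{ik\theta}$, a combination of the functions $d^\ell_{m,-s}(\theta)$. Then
$$\|f\|^2=2\pi\int_0^\pi|g|^2\sin\theta\,d\theta,\qquad \|F\|^2=\frac1\pi\int_0^\pi|g|^2\,d\theta .$$

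**Lemma 1.** *We have $\|f\|^2\lesssim\sqrt{(n+b)/L}\;\|F\|^2$.*

*Proof.* The function $d^\ell_{m,-s}$ has eigenvalue $\ell(\ell+1)$ for the operator
$$-\frac1{\sin\theta}\,\partial_\theta\sin\theta\,\partial_\theta+\frac{a^2}{4\sin^2(\theta/2)}+\frac{b^2}{4\cos^2(\theta/2)} .$$
Let $\langle\cdot\rangle$ denote the mean for the probability density proportional to $|g|^2\sin\theta$. Dropping the first and last terms from the quadratic form and applying Jensen's inequality gives $\langle\sin^2(\theta/2)\rangle\ge a^2/(2L+2)^2$. Hence
$$\langle\sin^2\theta\rangle\le4\langle\cos^2(\theta/2)\rangle\le 8\,\frac{n+b/2}{L+1}.$$
Finally, $2\pi^2\|F\|^2/\|f\|^2=\langle1/\sin\theta\rangle\ge\langle\sin^2\theta\rangle^{-1/2}$. ∎

### 2.2 Pole conditions

The function $g$ is $\sin^a(\theta/2)\cos^b(\theta/2)$ times a polynomial in $\cos\theta$. It therefore vanishes to order at least $a$ at $0$ and $b$ at $\pi$. Let $W$ be the space of functions
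$$w(k)=p(k)+(-1)^kq(k),$$
where $p,q$ are real polynomials of parity $(-1)^a$ with $\deg p\le a-2$ and $\deg q\le b-2$. A negative degree bound means that the polynomial is zero. Differentiating $g$ at the poles gives
$$\sum_{k\in G}F_k\,w(k)=0\qquad(w\in W).\tag{3}$$

Given $K$, write $\Gamma=K\cup(-K)$ for the retained frequencies and $\Omega=G\setminus\Gamma$ for the omitted ones, which we call *nodes*. Euclidean norms over these sets are written $\|\cdot\|_\Gamma$ and $\|\cdot\|_\Omega$. If $\mathbf D_m[K]$ is invertible, apply (3) to the $F$ whose restriction to $K$ is a coordinate vector. Since $\|\mathbf D_m\|_2\le L$ by (2), we obtain
$$|w(k)|\le L\,\|\mathbf D_m[K]^{-1}\|_2\,\|w\|_\Omega\qquad(w\in W,\ k\in\Gamma).\tag{4}$$

### 2.3 The constrained equilibrium density

For $0<\mu<\Lambda$ put $r=\sqrt{\Lambda^2-\mu^2}$. On $[-\Lambda,\Lambda]$ define
$$\rho(t)=\frac2\pi\arcsin\min\Big(1,\frac{\mu}{\sqrt{\Lambda^2-t^2}}\Big),\qquad\sigma(t)=1-\rho(t),\tag{5}$$
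and let both vanish elsewhere. The density $\rho$ is Rakhmanov's [12]. It is non-decreasing on $[0,\Lambda]$ and equals $1$ on $[r,\Lambda]$. Its mass is $2\mu$, and its potential $U(y)=\int\log|y-t|\,\rho(t)\,dt$ satisfies, for a constant $U_0$,
$$0\le U(y)-U_0\le\frac2r\,(y^2-r^2)_+\qquad(|y|\le\Lambda).\tag{6}$$

To check these facts, put $r_v=\sqrt{\Lambda^2-v^2}$. Then $\rho$ is twice the integral over $0<v<\mu$ of the arcsine probability density on $[-r_v,r_v]$. The potential of that density is constant on $[-r_v,r_v]$ and larger by $\operatorname{arcosh}(|y|/r_v)\le\sqrt{y^2-r^2}/r$ outside it. The values of $v$ with $r_v<|y|$ fill an interval of length at most $(y^2-r^2)_+^{1/2}$, which gives (6).

## 3. A stable selection

For $M=0$ all rows are retained, and Lemma 1 bounds the inverse by a constant. We assume $M\ge1$ from now on.

### 3.1 Alternating nodes

Let $\Omega=\{0,\pm x_1,\dots,\pm x_{M-1}\}$ with $0<x_1<\dots<x_{M-1}\le L$. Let $\omega$ be a positive multiple of $\prod_{x\in\Omega}(t-x)$, and put
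$$\lambda(x)=\frac1{|\omega'(x)|},\qquad \|P\|_\lambda^2=\sum_{x\in\Omega}\lambda(x)P(x)^2 .$$
For $\deg P\le2M-2$ and $k\in\Gamma$, the partial fraction expansion of $P/\omega$ gives
$$|P(k)|\le\sum_{x\in\Omega}B_{kx}\sqrt{\lambda(x)}\,|P(x)|,\qquad B_{kx}=\frac{|\omega(k)|\sqrt{\lambda(x)}}{|k-x|}.\tag{7}$$

**Lemma 2.** *Suppose $x_j\equiv j+\delta\pmod2$ for all $j\ge1$, where either $\delta=0$, or $\delta=1$ and $a$ is odd. Then*
$$\|w\|_\lambda^2=\|p\|_\lambda^2+\|q\|_\lambda^2\qquad(w\in W).\tag{8}$$
*For each $F=\mathbf D_mf$ there is a unique $w\in W$ equal to $F$ on $\Omega$, and*
$$\|F\|_\Omega^2=-\sum_{k\in\Gamma}F_k\,w(k).\tag{9}$$
*In particular $\mathbf D_m[K]$ is invertible.*

*Proof.* Since $\deg pq\le2M-4$, the residues of $pq/\omega$ sum to zero. The signs of $\omega'$ alternate along $\Omega$, so they agree with $(-1)^x$ up to a common sign. The only exception is $x=0$ when $\delta=1$, and there $pq=0$. Thus $\sum_\Omega\lambda(x)(-1)^xp(x)q(x)=0$, which is (8).

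By (8) and the degree bounds, the map $(p,q)\mapsto w|_\Omega$ is injective. Its domain has dimension $\lfloor a/2\rfloor+\lfloor b/2\rfloor$. This is also the dimension of the functions on $\Omega$ of parity $(-1)^a$, so the map is onto them. Now (9) follows from (3), and shows that $F=0$ whenever $F$ vanishes on $K$. ∎

When $\delta=1$ and $a$ is even we make an *exchange*: row $0$ is retained in place of row $1$, so that the nodes $\pm1$ replace the node $0$. The new nodes are the zeros of $\omega_1(t)=(1-t^{-2})\,\omega(t)$. The positive ones alternate in parity and $\omega_1'$ is even, so the proof of Lemma 2 applies with $\lambda=1/|\omega_1'|$. The expansion of $P/\omega_1$ gives (7), with $\omega_1$ in place of $\omega$, for $k\ne0$. Its derivative at zero gives (7) for $k=0$, with $|\omega'(0)|$ in place of $|\omega(k)|$.

The exchange has a bounded effect. Indeed,
$$\frac{|\omega(1)|}{|\omega'(0)|}=\prod_j(1-x_j^{-2})\in[\tfrac12,1],\qquad \omega_1'(1)=2\omega(1),$$
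and $1-t^{-2}\in[\frac34,1]$ for $|t|\ge2$. Each new $\lambda(x)$ or $B_{kx}$ is therefore comparable to the old one obtained by reading $k=0$ as $k=1$ and $x=\pm1$ as $x=0$.

### 3.2 Construction

In (5) take $\Lambda=L+\frac12$ and $\mu=M-\frac12$. Then $r^2=(L+M)n$ and $\int_0^r\sigma=n$. Let $\delta\in\{0,1\}$ be the parity of $n$, and define $X$ on $[0,\mu]$ by $\int_0^{X(u)}\rho=u$. For $1\le j\le M-1$ put
$$\xi_j=\int_{j-1/2}^{j+1/2}X(u)\,du,\qquad c_j=\tfrac12(\xi_j-j-\delta)_+ .$$
Thus $\xi_j$ is the centroid of $\rho$ on the *cell* $I_j=[X(j-\frac12),X(j+\frac12)]$. Since $X(u)-u=\int_0^{X(u)}\sigma$, the $c_j$ are non-decreasing and lie in $[0,\lfloor n/2\rfloor]$.

We round the partial sums $C_j=c_1+\dots+c_j$, with $C_0=0$, and take differences:
$$\tilde y_j=\lfloor C_j+\tfrac12\rfloor-\lfloor C_{j-1}+\tfrac12\rfloor .$$
Let $y_1\le\dots\le y_{M-1}$ be the $\tilde y_j$ in increasing order, and set
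$$x_j=j+\delta+2y_j,\qquad K_m^\star=\{1,\dots,L\}\setminus\{x_1,\dots,x_{M-1}\}.\tag{10}$$
If $n$ is odd and $m+s$ is even, we replace $1$ by $0$ in $K_m^\star$. This defines the *equilibrium selection*.

The sum of $\tilde y_j-c_j$ over any consecutive indices has modulus less than one. In particular $\tilde y_j\in\{\lfloor c_j\rfloor,\lceil c_j\rceil\}$, so the $x_j$ are distinct integers in $[1,L]$ and Sec. 3.1 applies. Sorting does not increase the maximal distance to a sorted sequence, so $|x_j-\xi_j|\le3$.

### 3.3 Forward transform

Let $\pi_i$ be the orthonormal polynomials of $\lambda$. By (8), the functions $\pi_i(k)$ with $i\le a-2$ and $(-1)^k\pi_i(k)$ with $i\le b-2$, for $i\equiv a\pmod 2$, form a $\lambda$-orthonormal basis $(w_j)$ of $W$. Expanding $F/\lambda$ in this basis on $\Omega$ and using (3) recovers the omitted coefficients:
$$F_x=-\lambda(x)\sum_jw_j(x)\sum_{k\in\Gamma}w_j(k)F_k\qquad(x\in\Omega).\tag{11}$$
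With the three-term recurrence this costs $O(L^2)$ arithmetic operations for each $m$. The quadrature of [3] then gives the harmonic coefficients. Given the selection, the transform is exact and costs $O(L^3)$ operations.

## 4. Stability analysis

In Secs. 4.1–4.3, $\Omega$ and $\Gamma$ denote the sets given by (10), before any exchange.

### 4.1 Local scales

Put $z_0=M^2/r$ and $z_1=\max(z_0^{1/3},z_0^{-1})$. Then $1\le z_1\le r$, because $1\le M\le r^2$. From (5),
$$\tan\frac{\pi\sigma(t)}2=\frac{\sqrt{r^2-t^2}}{\mu}\asymp\sqrt{\frac{r-|t|}{z_0}}\qquad(|t|<r).\tag{12}$$
For real $t$ define
$$z(t)=\max(r-|t|,z_1),\quad \kappa=\max\big(1,\sqrt{z/z_0}\big),\quad\tau=\max\big(1,\sqrt{z_0/z}\big),\quad h=\kappa\tau .$$
The function $\kappa$ models the spacing of the nodes, and $\tau$ that of the retained frequencies. At each point one of them equals $1$. Also $h=z_1$ where $z=z_1$, and $h\le\sqrt{z_1z}\le z$ everywhere.

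**Lemma 3.** *Each function $\vartheta\in\{\kappa,\tau,h\}$ satisfies*
$$\vartheta(t)^2\le\vartheta(y)^2+\vartheta(y)\,|t-y|,\tag{13}$$
*and $\vartheta(t)\asymp\vartheta(y)$ when $|t-y|\lesssim h(y)$. Moreover, $\psi_y(t)=\log_+\big(h(y)/|t-y|\big)$ satisfies*
$$\int\psi_y\,\rho\lesssim\tau(y),\qquad\int\psi_y\,\sigma\lesssim\kappa(y).\tag{14}$$

*Proof.* For (13) we may assume $\vartheta(t)\ge\vartheta(y)$. Then both $z(t)$ and $z(y)$ are at least $\vartheta(y)$. The ratio of the larger to the smaller is at most $1+|t-y|/\vartheta(y)$, and it bounds $\vartheta(t)^2/\vartheta(y)^2$.

If $|t-y|\le\beta h(y)$, then $z(t)\le(1+\beta)z(y)$. If also $z(y)\ge2\beta h(y)$, then $z(t)\ge z(y)/2$. Otherwise $h\le\sqrt{z_1z}$ gives $z(y)\le4\beta^2z_1\le4\beta^2z(t)$. This proves comparability.

Finally, (12) together with $\rho\le1$ and $\Lambda-r\le z_0$ gives
$$\sigma(t)\lesssim\frac1{\tau(t)},\qquad \rho(t)\lesssim\frac1{\kappa(t)}\Big(1+\sqrt{\frac{h(t)}{|r-|t||}}\,\Big).$$
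Multiply by $\psi_y$, use comparability on its support, and rescale by $h(y)$. The remaining integrals are bounded by Hölder's inequality. ∎

### 4.2 Spacing and discrepancy

**Lemma 4.** *Distinct nodes satisfy $|x-x'|\gtrsim\kappa(x)$. The set $\Gamma$ is a disjoint union of pairs of diameter at most $2$, and members of different pairs satisfy $|k-k'|\gtrsim\tau(k)$. Every $k\in\Gamma$ has $|k|\le r+O(1)$.*

*Proof.* For $0\le i<\lfloor n/2\rfloor$ let $J_i=\#\{j:y_j\le i\}$. By (10), $\Gamma$ consists of the pairs $J_i+2i+\delta+\{1,2\}$, their negatives, and the pair $\{-1,1\}$ if $\delta=1$.

To locate the pairs, put $\phi(c)=\min(1,(i+1-c)_+)$ and $v(u)=(X(u)-u-\delta)/2$. The indices with $i\le c_j<i+1$ are consecutive, so their rounding errors sum to $O(1)$. Since $\phi\circ v$ is monotone with values in $[0,1]$,
$$J_i=\sum_j\phi(c_j)+O(1)=\int_0^\mu\phi(v(u))\,du+O(1).$$
Define $Y:[0,n]\to[0,r]$ by $\int_0^{Y(u)}\sigma=u$. For $i<c<i+1$, the set where $v<c$ has length $Y(2c+\delta)-2c-\delta$. Integrating over $c$ gives
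$$J_i+2i+\delta+1=\eta_i+O(1),\qquad \eta_i=\int_i^{i+1}Y(2c+\delta)\,dc\le r .$$
So the pairs lie within $O(1)$ of the centres $\pm\eta_i$, together with $0$ if $\delta=1$.

As $Y$ is convex, $Y(2i+1+\delta)\le\eta_i\le Y(2i+2+\delta)$. Consecutive centres therefore enclose $\sigma$-mass at least $1$. As $X$ is concave, $X(j-\frac12)\le\xi_j\le X(j)$. Consecutive points among $0,\pm\xi_j$ therefore enclose $\rho$-mass at least $\frac12$.

If $[y,y+l]$ has $\rho$-mass at least $\frac12$ and $\tau(y)=1$, then (14) gives $\log_+(h(y)/l)\lesssim1$, so $l\gtrsim\kappa(y)$. Likewise, $\sigma$-mass at least $1$ and $\kappa(y)=1$ give $l\gtrsim\tau(y)$. These bounds survive displacements of size $O(1)$, because distinct integers are at least $1$ apart. The same fact covers the cases where the required scale is $1$. By Lemma 3, the scale may be evaluated at either end of a gap. ∎

For a small constant $c$, the intervals of radius $c\kappa(x)$ about the nodes are disjoint. Also $\kappa(x)\le\kappa(k)+|x-k|$ by (13). Hence, for $l\ge\max(\kappa(k),\kappa(k'))$,
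$$\sum_{x\in\Omega}\frac{\kappa(x)}{(l+|x-k|)(l+|x-k'|)}\lesssim\int_{\mathbb R}\frac{dt}{(l+|t-k|)(l+|t-k'|)}\lesssim\frac1l\Big(1+\frac{|k-k'|}l\Big)^{-1/2}.\tag{15}$$

The next estimate is the reason for rounding partial sums instead of individual positions.

**Lemma 5.** *The function $A(t)=\sum_{x\in\Omega}(x-t)_+-\int(x-t)_+\,\rho(x)\,dx$ has compact support, and $|A(t)|\lesssim h(t)$.*

*Proof.* Both measures are even with mass $2M-1$, so $A$ is even and vanishes outside $[-\Lambda,\Lambda]$. Each cell has length at least $1$, and $x_j$ is within $3$ of $I_j$, so $|A'|\lesssim1$. By Lemma 4, all elements of $G$ beyond $r+O(1)$ are nodes, and $A$ vanishes at the half-integers there. Thus $A=O(1)$ on $[r,\infty)$.

Call $t=X(J+\frac12)$ a *checkpoint* if $\lfloor c_J\rfloor<\lfloor c_{J+1}\rfloor$. Then $\tilde y_j\le\tilde y_{j'}$ for $j\le J<j'$, so sorting preserves the sum over $j>J$. Also $c_j>0$ for $j>J$, and only $O(1)$ nodes lie on the other side of $t$ from their cells. Therefore
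$$A(t)=\sum_{j>J}(x_j-\xi_j)+O(1)=2\sum_{j>J}(\tilde y_j-c_j)+O(1)=O(1).$$

Now let $0\le t<r$, and let $\beta\ge1$ be a large absolute constant. If $r-t\le6\beta h(t)$, the Lipschitz bound finishes the proof. Otherwise $z(t)=r-t$, and (12) gives $\rho,\sigma\gtrsim1/h(t)$ on $[t,t+3\beta h(t)]$, with a constant independent of $\beta$. Choose $\beta$ so that each third of this interval has mass at least $3$ for both densities. The outer thirds then contain cells $I_j$ and $I_{j'}$, and the $\sigma$-mass of the middle third forces $c_{j'}\ge c_j+1$. The interval thus contains a checkpoint, and the Lipschitz bound applies again. ∎

### 4.3 The node polynomial

We normalise $\omega(t)=e^{-U_0}\prod_{x\in\Omega}(t-x)$. Fix an integer $R_0\asymp\sqrt{L(n+b)}$ with
$$R_0\ge4\sqrt{L(n+b)}\qquad\text{and}\qquad R_0\ge2\max\Gamma .$$
This is possible by Lemma 4, since $r\le\sqrt{2Ln}$.

**Lemma 6.** *For $k\in\Gamma$ and $x\in\Omega$,*
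$$\lambda(x)\lesssim\frac LM,\qquad B_{kx}\lesssim\frac{\tau(k)^2\sqrt{\kappa(x)}}{h(k)+|k-x|},\tag{16}$$
*and*
$$B_{kx}\lesssim\frac{\tau(k)^2\,e^{-x^2/(16L)}}{|k-x|}\qquad\text{if }|x|\ge2R_0 .\tag{17}$$

*Proof.* Fix $y\in G$, and write $H=h(y)$ and $\psi=\psi_y$. Then $\log|t-y|=\log\max(|t-y|,H)-\psi(t)$. The measure $A''$ is the counting measure of $\Omega$ minus $\rho\,dt$. Two integrations by parts show that its integral against $\log\max(|t-y|,H)$ equals
$$\frac{A(y+H)+A(y-H)}H-\int_{|t-y|>H}\frac{A(t)}{(t-y)^2}\,dt .$$
This is $O(1)$ by Lemma 5 and (13). Hence $\Phi(y)=\sum_{x\in\Omega\setminus\{y\}}\log|y-x|-U(y)$ satisfies
$$\Phi(y)=-\mathbf 1_\Omega(y)\log H-\sum_{\Omega\setminus\{y\}}\psi+\int\psi\rho+O(1).\tag{18}$$
The derivative $\psi'$ has total variation $O(1)$ on $|t-y|\ge\frac12$, and the integral of $\psi$ over $|t-y|\le\frac12$ is $\log H+O(1)$. The midpoint rule therefore gives $\sum_{G\setminus\{y\}}\psi=\int_{-\Lambda}^\Lambda\psi-\log H+O(1)$, and (18) becomes
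$$\Phi(y)=\mathbf 1_\Gamma(y)\log H+\sum_{\Gamma\setminus\{y\}}\psi-\int\psi\sigma+O(1).\tag{19}$$
By (6) and Lemma 4, $U\ge U_0$ on $\Omega$ and $U=U_0+O(1)$ on $\Gamma$.

Consider a node $x$. If $\tau(x)=1$, the sum in (18) is $O(1)$ by Lemmas 3 and 4, so $\lambda(x)\lesssim\kappa(x)$. If $\kappa(x)\lesssim1$, then (19) and (14) give $\lambda(x)\lesssim\exp(-\sum_\Gamma\psi_x)$. Keeping only the terms of one $k\in\Gamma$ and its partner,
$$\lambda(x)\lesssim\min\big(1,|k-x|^2/h(x)^2\big).\tag{20}$$
In all cases $\lambda(x)\lesssim\kappa(x)\le\max(1,r/M)\lesssim L/M$.

Consider next $k\in\Gamma$. If $\tau(k)=1$, then (18) and (14) give $|\omega(k)|\lesssim\min(1,|k-x|/h(k))$ for every node $x$, and (16) follows. If $\kappa(k)=1$, the partner of $k$ contributes at most $\log H$ to the sum in (19), and the other pairs contribute $O(1)$. So $|\omega(k)|\lesssim\tau(k)^2$. Now (16) follows from $\lambda\lesssim\kappa$ when $|k-x|\ge h(k)$, and from (20) and Lemma 3 otherwise.

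For (17) we may assume $R_0\le L$. Then $n\le L/16$, so $\lambda\lesssim1$. For integers $R_0\le x<L$,
$$\frac{\lambda(x+1)}{\lambda(x)}=\frac{L-x}{L+x+1}\prod_{k\in\Gamma}\Big(1+\frac1{x-k}\Big)\le e^{-x/L+4n/x}\le e^{-x/(2L)} .$$
Multiplying these ratios and using symmetry gives $\lambda(x)\lesssim e^{-x^2/(8L)}$ for $|x|\ge2R_0$. With $|\omega(k)|\lesssim\tau(k)^2$, this proves (17). ∎

By Sec. 3.1 and Lemma 3, the estimates (15)–(17) persist after the exchange. So do the statements about $\Gamma$ in Lemma 4, with $\{0\}$ in place of the central pair. We now use the final sets.

### 4.4 Error amplification

**Theorem 1.** *There is an absolute constant $C$ such that, for all integers $L\ge1$ and $|s|\le L$, the equilibrium selection satisfies*
$$E_{\max}\le C\sqrt L,\qquad E_{\rm rms}\le\frac{CL}{\sqrt{(L+1)^2-s^2}} .$$
*In particular $E_{\rm rms}=O(1)$ for $|s|\le L/2$.*

*Proof.* Write $\mathbf D=\mathbf D_m[K_m^\star]$. Split $\Gamma$ into $\Gamma_0=\{\tau=1\}$ and the sets $\Gamma_T=\{T<\tau\le2T\}$, for $T=1,2,4,\dots$. By (15) and (16),
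$$\sum_xB_{kx}^2\lesssim\frac{\tau(k)^3}{\kappa(k)},\qquad\sum_{k\in\Gamma_0}\sum_xB_{kx}^2\lesssim\sum_{|k|\le r+O(1)}\sqrt{\frac{z_0}{z(k)}}\lesssim\sqrt{z_0r}=M.\tag{21}$$
On $\Gamma_T$ we have $\kappa=1$, $T<z<z_0/T^2$ and $\tau\ge M/r$. By Lemma 4, a non-empty $\Gamma_T$ therefore satisfies
$$\frac M{2r}\le T<z_0^{1/3},\qquad\#\Gamma_T\lesssim z_0/T^3.\tag{22}$$

*Step 1: point evaluations.* Let $S_k$ be the least non-negative constant such that $P(k)^2\le S_k\|P\|_\lambda^2$ whenever $\deg P\le a-2$. By (7), $S_k\le\sum_xB_{kx}^2$. Since $a-2+b=2M-2$, we can improve this by inserting a multiplier of degree at most $b$.

Let $\nu$ be the largest odd integer not exceeding $b+1$. Put $R=4R_0$ and $\gamma=R/\nu$, so that $\gamma\ge1$. With $\mathcal T_\nu$ the Chebyshev polynomial, set
$$\chi(t)=\pm\frac\gamma t\,\mathcal T_\nu(t/R),\qquad\chi(0)=1 .$$
We claim that, for $k\in\Gamma_T$ and $x\in\Omega$,
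$$B_{kx}\,|\chi(x-k)|\lesssim\frac{T\gamma\sqrt{\kappa(x)}}{\gamma+|x-k|}.$$
For $|x-k|\le R$ this follows from (16), since $|\chi(t)|\le\min(1,\gamma/|t|)$ on $[-R,R]$. For $|x-k|=uR$ with $u>1$, we have $|x|\ge2uR_0$, so $x^2/(16L)\ge4u^2\nu$. The exponential in (17) then absorbs $\mathcal T_\nu(u)\le(2u)^\nu$, and the claim follows because $T\le r\le R$ and $\gamma\le R$.

Applying (7) to $P(t)\chi(t-k)$ and using (15) gives $S_k\lesssim T^2\gamma$. Hence $S_k\lesssim T^2\min(T,\gamma)$ on $\Gamma_T$. By (21) and (22),
$$\sum_{k\in\Gamma}S_k\lesssim M+z_0\sum_{T\ge M/(2r)}\min\Big(1,\frac\gamma T\Big)\lesssim M+\frac{M^2}r\log\Big(1+\frac{\gamma r}M\Big).$$

*Step 2: the Frobenius norm.* Let $F$ restrict to the $k$th coordinate vector on $K_m^\star$, and take $w$ from Lemma 2. By (9), (8) and (16),
$$\|F\|_\Omega^2\le2|w(k)|\le2\sqrt{2S_k}\,\|w\|_\lambda\lesssim\sqrt{S_kL/M}\;\|F\|_\Omega .$$
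So $\|F\|^2\lesssim1+S_kL/M$. The factor in Lemma 1 is of order $R/L\lesssim1$, and summing over $k$ gives
$$\|\mathbf D^{-1}\|_{\rm F}^2\lesssim L+\frac{MR}r\log\Big(1+\frac{\gamma r}M\Big).$$
If $b\ge n$, the right side is at most $L+R\gamma\lesssim L$. If $b<n$, then $R\asymp r$ and $\gamma r/M\lesssim L^2/(M(b+1))$, so it is $O\big(L\log\frac{4L}{b+1}\big)$. Each value $b\in\{0,\dots,L\}$ arises from at most four orders $m$, and $\sum_b\log\frac{4L}{b+1}\lesssim L$. Hence $NE_{\rm rms}^2\lesssim L^2$.

*Step 3: the spectral norm.* For $b\ge n$, Step 2 suffices. Let $b<n$, and let $B_T$ consist of the rows of $B$ in $\Gamma_T$. By (15) and (16),
$$(B_TB_T^{\sf T})_{kk'}\lesssim T^3(1+|k-k'|/T)^{-1/2}.$$
Bounding the norm by the largest row sum, and using Lemma 4 and (22), we find
$$\|B_T\|_2^2\lesssim T^3\sqrt{\#\Gamma_T}\lesssim\sqrt{z_0T^3}.$$
Summing over dyadic $T<z_0^{1/3}$ and adding (21) gives $\|B\|_2^2\lesssim M+z_0$.

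By (7) and (8), $\|w\|_\Gamma\le\sqrt2\,\|B\|_2\|w\|_\lambda$. Then (9) and (16) give $\|F\|_\Omega^2\lesssim(L/M)\|B\|_2^2\,\|F\|_\Gamma^2$. The factor in Lemma 1 is now of order $r/L$, so
$$\|\mathbf D^{-1}\|_2^2\lesssim\frac rL\cdot\frac LM\Big(M+\frac{M^2}r\Big)=r+M\lesssim L .\qquad∎$$

### 4.5 Optimality

**Theorem 2.** *Every selection satisfies $E_{\rm rms}\ge\sqrt{4\pi}$ and $E_{\max}\gtrsim\sqrt L/(1+|s|)^2$. The first bound also holds for $N^{-1/2}\|\mathbf A\|_{\rm F}$, where $\mathbf A$ is any left inverse of the full matrix $\bigoplus_m\mathbf D_m$.*

*Proof.* By (2) and the Cauchy–Schwarz inequality,
$$N=\operatorname{tr}\Big(\mathbf A\bigoplus_m\mathbf D_m\Big)\le\|\mathbf A\|_{\rm F}\sqrt{N/(4\pi)} .$$
A non-singular selection defines such an $\mathbf A$, so the first bound follows.

For the second, put $M=|s|+2$. Since $E_{\max}\ge E_{\rm rms}$, we may assume $L\ge10M$. Take $|m|=M$ with $ms\ge0$. Then $a\ge2$ is even, and (3) gives $\sum_GF_k=0$. Choose the data $F=1$ on $K$, of norm $\sqrt n$. There are at most $2M$ nodes, so some node has $|F_x|\ge n/(2M)$.

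Extend $F$ by zero outside $G$. One of $F_{x+2},F_{x+4},\dots,F_{x+4M}$ equals $0$ or $1$, so $|F_k-F_{k+2}|\gtrsim n/M^2$ for some $k$. The bound follows from
$$\sum_k|F_k-F_{k+2}|^2=\frac4\pi\int_0^\pi|g|^2\sin^2\theta\,d\theta\le\|f\|^2 .\qquad∎$$

The density used in the construction is also forced. The proof reduces this to the variational characterisation of (5), as in [12, 13].

**Theorem 3.** *Fix $s$, and let $L\to\infty$ with $|m|/L\to\alpha\in(0,1)$. If $n$-element sets $K$ satisfy $\|\mathbf D_m[K]^{-1}\|_2\le e^{o(L)}$, then, weakly,*
$$\frac1L\sum_{k\in K}\delta_{k/L}\ \longrightarrow\ \frac2\pi\arccos\Big(\frac{\alpha}{\sqrt{1-t^2}}\Big)\,\mathbf 1_{[0,\sqrt{1-\alpha^2}]}(t)\,dt .$$

*Proof.* Let $G'$ be the even or the odd elements of $G$, and put $\Omega'=\Omega\cap G'$. If $P$ has parity $(-1)^a$ and degree at most $b-2$, then $\mathbf 1_{G'}P\in W$. Split an arbitrary $P$ of degree at most $b-3$ into even and odd parts, and multiply the part of the wrong parity by the variable. Then (4) gives
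$$|P(k)|\le e^{o(L)}\max_{\Omega'}|P|\qquad(k\in G'\setminus\{0\}).\tag{23}$$
This forces $\#\Omega'\ge b-2$ for both parity classes. As $\#\Omega\le2M$, we have $\#\Omega'=M+O_s(1)$.

Along a subsequence, $\frac2L\sum_{x\in\Omega'}\delta_{x/L}$ tends to a density $0\le\varrho\le1$ on $[-1,1]$ of mass $2\alpha$. Let $V(t)=\int\log|t-u|\,\varrho(u)\,du$. Take $t_0\in\operatorname{supp}\varrho$ and $t_1\in\operatorname{supp}(1-\varrho)$, with supports taken in $[-1,1]$. Let $P$ be monic of degree $b-3$, vanishing at all points of $\Omega'$ except the $O_s(1)$ nearest to $Lt_0$.

If integers $y$ with $P(y)\ne0$ satisfy $y/L\to t$, then $\frac2L\log\big(|P(y)|/L^{b-3}\big)\to V(t)$. Indeed, the zeros are distinct integers, so those within $\epsilon L$ of $y$ contribute $O(\epsilon\log(1/\epsilon))$. Applying (23) at non-zero $k\in G'\setminus\Omega'$ with $k/L\to t_1$ yields $V(t_1)\le V(t_0)$.

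So for some constant $c$, we have $V\ge c$ on $\operatorname{supp}\varrho$ and $V\le c$ on $\operatorname{supp}(1-\varrho)$. Take $\rho$ and $U$ from Sec. 2.3 with $(\Lambda,\mu)=(1,\alpha)$. Then
$$\int(V-c)(\varrho-\rho)\ge0,\qquad\int(U-U_0)(\rho-\varrho)\ge0 .$$
Adding gives $\int(V-U)(\varrho-\rho)\ge0$. The kernel $\log|t-u|$ is strictly negative definite on compactly supported signed measures of mass zero and finite energy [20, Lemma I.1.8]. Hence $\varrho=\rho$. Both parity classes have this limit, and the retained frequencies have density $1-\rho$. ∎

### 4.6 Instability of the triangular selection

**Theorem 4.** *For fixed $s$ and $L\to\infty$, the triangular selection satisfies*
$$\log E_{\max}=L\log(1+\sqrt2)+O_s(\log L).$$
*This rate is attained at an order with $|m|=L/\sqrt2+O(1)$.*

*Proof.* Here $x_j=j$, so Lemma 2 applies with $\delta=0$. We may take $\lambda(x)=4^{1-M}\binom{2M-2}{M-1+x}\le1$. The orthonormal polynomials are those of Krawtchouk,
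$$\pi_i(t)=\binom{2M-2}{i}^{-1/2}[\zeta^i]\,(1+\zeta)^{M-1+t}(1-\zeta)^{M-1-t},$$
where $[\zeta^i]$ extracts a coefficient. For $t=k\ge M$ the series has non-negative coefficients. Evaluate it at $\zeta=\sqrt2-1$, where $1-\zeta^2=2\zeta$ and $(1+\zeta)/(1-\zeta)=1+\sqrt2$. With $j=M-1-i$, the entropy bound $\binom{2M-2}i\ge4^{M-1-|j|}/(2M)$ gives
$$|\pi_i(k)|\le\sqrt{2M}\;2^{|j|}\zeta^{\,j}\,(1+\sqrt2)^L .$$
For $i\le a-2$ we have $j\ge-|s|$, and so $2^{|j|}\zeta^j\le5^{|s|}$. Expanding $p$ and $q$ in the $\pi_i$, and using (8), (9) and Lemma 1, we obtain $E_{\max}\lesssim L^{3/2}\,5^{|s|}(1+\sqrt2)^L$.

For the lower bound take $|m|=M=L/\sqrt2+O(1)$ with $b=M-|s|$ even. Let $Z$ consist of the $b/2-1$ largest integers below $M$ with the parity of $L$. Its least element is $|s|+2$ or $|s|+3$. The function
$$w(k)=\frac{1+(-1)^{L+k}}2\prod_{x\in Z}\Big(1-\frac{k^2}{x^2}\Big)$$
belongs to $W$. On $\Omega$ it vanishes unless $|k|\le|s|+1$, and there $|w|\le1$. Comparing a monotone sum with an integral,
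$$\log|w(L)|=\frac L2\int_0^{1/\sqrt2}\log(u^{-2}-1)\,du+O_s(\log L)=L\log(1+\sqrt2)+O_s(\log L).$$
Now apply (4). ∎

## 5. Conclusions

The instability of the transform in [1] comes from the choice of equations. For fixed spin, errors in the triangular data can be amplified by about $0.383L$ decimal digits, to leading order, and no solver that inverts the same square system can avoid this. The factor $(1+\sqrt2)^L$ passes $10^{16}$ near $L=42$, which is consistent with the breakdown reported there between $L=32$ and $L=64$.

The same number of equations suffices when the omitted frequencies follow Rakhmanov's density, alternate in parity, and are rounded as in (10). Worst-case amplification is then $O(\sqrt L)$ for every integer spin. For $|s|\le L/2$, reading the remaining Fourier coefficients could improve the white-noise amplification of an exact linear transform by at most a constant factor. We have not evaluated the constants, and a rounding-error analysis of (11) remains to be done.
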